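\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sfk}{\mathsf{k}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\md}{\mathrm{d}}
\renewcommand\qedsymbol{$\blacksquare$}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assmp}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A short proof of the convergence rate of\\ parallel sequential Monte Carlo optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Akyildiz, Crisan and M\'iguez for their parallel sequential Monte Carlo optimizer. The theorem states that, with $N$ particles in dimension $d$, the optimization error is almost surely $\mathcal{O}(N^{-(1-\varepsilon)/(2(d+1))})$ for every $\varepsilon\in(0,1)$. The optimizer maximizes a kernel density estimate, so its output does not change when the particle measure is rescaled. With the right scaling, each step of the algorithm is an average of conditionally independent bounded variables, and one Chernoff bound controls the whole run. The proof uses neither $L_p$ estimates for particle filters nor the convergence theory of particle-kernel density estimators. It requires less smoothness than the original, gives the rate with $\varepsilon=0$, and yields the bound in expectation at the same time.
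\end{abstract}

\section{Introduction}

Many estimation tasks lead to a finite-sum problem
\begin{equation}\label{eq:cost}
\min_{\theta\in\Theta} f(\theta),\qquad f(\theta)=\sum_{i=1}^n f_i(\theta),
\end{equation}
over a compact set $\Theta\subset\bR^d$. The parallel sequential Monte Carlo optimizer (PSMCO) of \citet{ACM20} is designed for the case where $f$ is nonconvex, has no usable gradient, and can only be evaluated a few components at a time. It moves $N$ particles by jittering, weighting and resampling, and returns the particle at which a kernel density estimator (KDE) is largest.

The main guarantee for the method is Theorem~3 of \citet{ACM20}, an almost sure (a.s.) error bound of order $N^{-(1-\varepsilon)/(2(d+1))}$. The only proof that we know of has four stages. It first bounds the $L_p$ errors of the particle measures for all $p$, by an induction that uses the Marcinkiewicz--Zygmund inequality and an estimate for ratios. It then converts these bounds into a.s.\ rates. Next, it imports the uniform convergence of the KDE from \citet[Theorem~4.2 and Corollary~4.1]{CM14}, under assumptions on mixed partial derivatives of order up to $d$. Finally, it compares the output with a particle in a ball of random radius around a maximizer.

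The tools for a shorter argument are classical. Multiplying a particle measure by its marginal likelihood estimate gives the unnormalized measure of Feynman--Kac theory, whose error splits into martingale increments \citep{DM04}. Exponential inequalities for particle systems appear in \citet{K05} and \citet{DMR11}, and \citet{MMS18} analyze sequential Monte Carlo by applying a concentration bound at each step. For independent data, maximizing a density estimate over the sample points has been studied by \citet{ABC04} and \citet{DK14}.

In this paper, we combine the unnormalized measure with the exponential moment method of \citet{C52} and the usual union bound over a finite grid. From the original proof we keep the idea of comparing the output with a particle near a maximizer. None of these devices is new. Our contribution is to show that together they give a complete proof in under two pages, which quotes no result on particle methods or density estimation and removes the $\varepsilon$ from the rate.

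Sections~\ref{sec:inference} and~\ref{sec:algorithm} recall the target measures and the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:examples} gives two examples on the role of the boundary of $\Theta$, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

\subsection*{Notation}

We write $B(\Theta)$ for the bounded Borel functions on $\Theta$, $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|$ for the Euclidean norm and $(\varphi,\pi)=\int\varphi\,\md\pi$. If a probability measure $\pi$ on $\Theta$ has a probability density function (pdf) with respect to Lebesgue measure, we denote it by $\pi(\theta)$. It is a function on $\bR^d$ that vanishes outside $\Theta$. Empty products equal $1$.

\section{Stochastic optimization as inference}\label{sec:inference}

Fix a partition of $\{1,\ldots,n\}$ into mini-batches $\cI_1,\ldots,\cI_T$; if it is drawn at random, we condition on it. The potentials $G_t=\exp(-\sum_{i\in\cI_t}f_i)$ and a prior probability measure $\pi_0$ on $\Theta$ define the targets
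\begin{equation}\label{eq:target}
\pi_t(\md\theta)=\frac{G_1(\theta)\cdots G_t(\theta)}{Z_{1:t}}\,\pi_0(\md\theta),
\qquad Z_{1:t}=(G_1\cdots G_t,\pi_0),\qquad 1\le t\le T.
\end{equation}
They are well defined under the following condition.

\begin{assmp}\label{as:G}
Each $G_t$ is strictly positive and belongs to $B(\Theta)$.
\end{assmp}

For a uniform prior we have $\pi_T(\theta)\propto e^{-f(\theta)}$ on $\Theta$, so the maximizers of $\pi_T$ are the solutions of \eqref{eq:cost}.

\section{The algorithm}\label{sec:algorithm}

A single sampler draws $\theta_0^{(1)},\ldots,\theta_0^{(N)}$ independently from $\pi_0$ and performs three steps for $t=1,\ldots,T$.
\begin{enumerate}
\item \emph{Jittering.} Draw $\hat\theta_t^{(i)}\sim\kappa(\cdot|\theta_{t-1}^{(i)})$, independently for $i=1,\ldots,N$.
\item \emph{Weighting.} Set $Z_t^N=\frac1N\sum_{i}G_t(\hat\theta_t^{(i)})$ and $w_t^{(i)}=G_t(\hat\theta_t^{(i)})/(NZ_t^N)$.
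\item \emph{Resampling.} Draw $\theta_t^{(1)},\ldots,\theta_t^{(N)}$ independently from $\sum_i w_t^{(i)}\delta_{\hat\theta_t^{(i)}}$.
\end{enumerate}
The particle measure is $\pi_t^N=\frac1N\sum_i\delta_{\theta_t^{(i)}}$ and the marginal likelihood estimate is $Z_{1:t}^N=Z_1^N\cdots Z_t^N$. Runs with different values of $N$ are defined on one probability space and may depend on each other in any way.

\subsection{Jittering kernel}

The Markov kernel $\kappa$ on $\Theta$ may vary with $N$. It obeys the condition that \citet{ACM20} take from \citet{CM18}.

\begin{assmp}\label{as:kappa}
There is $c_\kappa<\infty$ such that, for all $N$, $\varphi\in B(\Theta)$ and $\theta'\in\Theta$,
\[
\int|\varphi(\theta)-\varphi(\theta')|\,\kappa(\md\theta|\theta')\le\frac{c_\kappa\|\varphi\|_\infty}{\sqrt N}.
\]
\end{assmp}

\subsection{Estimating the global minima}

Given a pdf $\sfk$ on $\bR^d$, the KDE of $\pi_t$ is
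\[
\sfp_t^N(\theta)=(\sfk_h^\theta,\pi_t^N),\qquad\text{where}\quad
\sfk_h^\theta(\theta')=h^{-d}\,\sfk\Big(\frac{\theta-\theta'}{h}\Big),\quad
h=\Big\lfloor N^{\frac{1}{2(d+1)}}\Big\rfloor^{-1}.
\]
The estimate $\theta_t^{\star,N}$ is a particle among $\theta_t^{(1)},\ldots,\theta_t^{(N)}$ at which $\sfp_t^N$ is largest, with ties broken by any measurable rule. The PSMCO runs $M$ samplers, each with its own partition, and reports the estimate of the one with the largest $Z_{1:t}^N$.

\section{Analysis}\label{sec:analysis}

We begin with one sampler. Instead of $\pi_t^N$ we study its multiple $R_t^N\pi_t^N$, where
\begin{equation}\label{eq:R}
0<R_t^N:=\frac{Z_{1:t}^N}{Z_{1:t}}\le\frac{\|G_1\|_\infty\cdots\|G_t\|_\infty}{Z_{1:t}}.
\end{equation}
Nothing is lost, because $\sfp_t^N$ and $R_t^N\sfp_t^N$ are maximized by the same particles. The next inequality is all that we need to know about the particle system.

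\begin{prop}\label{prop:chernoff}
Let Assumptions~\ref{as:G} and~\ref{as:kappa} hold and let $1\le t\le T$. There is a constant $c_t$ such that, for each $N\ge1$ and each nonnegative $\varphi\in B(\Theta)$,
\[
\big|R_t^N(\varphi,\pi_t^N)-(\varphi,\pi_t)\big|\le c_t\left(\frac{(\varphi,\pi_t)}{N^{1/4}}+\frac{\|\varphi\|_\infty}{\sqrt N}\right)
\]
with probability at least $1-(4t+2)e^{-N^{1/4}}$.
\end{prop}
\begin{proof} This is proved in Appendix~\ref{app:prop}. \end{proof}

To pass from integrals to maximizers, we need some regularity of the target and the kernel.

\begin{assmp}\label{as:pi}
The measure $\pi_t$ has a pdf whose restriction to $\Theta$ is Lipschitz.
\end{assmp}

\begin{assmp}\label{as:k}
The pdf $\sfk$ is bounded and Lipschitz on $\bR^d$, and $\int\|u\|\,\sfk(u)\,\md u<\infty$.
\end{assmp}

These are weaker than Assumptions~3 and~4 of \citet{ACM20}. There, the derivatives of multi-index $\alpha$ must be Lipschitz for $\pi_t$, and bounded and continuous for $\sfk$, for every $\alpha\in\{0,1\}^d$. The kernel must also have zero mean and a finite second moment.

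\begin{thm}\label{thm:main}
Let $\Theta$ be compact, let $1\le t\le T$ and let Assumptions~\ref{as:G}--\ref{as:k} hold. If the pdf $\pi_t$ is continuous at one of its global maximizers $\theta_t^\star$, then there is a random variable $W_t$, with $\bE[W_t]<\infty$, such that
\[
0\le\pi_t(\theta_t^\star)-\pi_t(\theta_t^{\star,N})\le\frac{W_t}{N^{\frac{1}{2(d+1)}}}\qquad\text{for all }N\ge1.
\]
\end{thm}
\begin{proof} This is proved in Appendix~\ref{app:thm}. \end{proof}

Since $W_t$ is a.s.\ finite, Theorem~3 of \citet{ACM20} follows, with the same random variable for every $\varepsilon\in(0,1)$.

\begin{rem}\label{rem:interior}
The continuity hypothesis is taken from the original statement, and it refers to $\pi_t$ as a function on $\bR^d$. Given Assumption~\ref{as:pi}, it says exactly that $\theta_t^\star$ is an interior point of $\Theta$. The original proof uses this property too, by placing a ball around $\theta_t^\star$ inside $\Theta$. Continuity relative to $\Theta$ would already follow from Assumption~\ref{as:pi}, and Section~\ref{sec:cusp} shows that the original statement would be false under that reading.
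\end{rem}

The bounds for the cost function \citep[Corollaries~2 and~3]{ACM20} also hold with $\varepsilon=0$, and they cover the choice among several samplers.

\begin{corollary}\label{cor:cost}
Suppose that $\|f\|_\infty<\infty$, that $\pi_T(\theta)\propto e^{-f(\theta)}$ on $\Theta$, and that each of the $M\ge1$ samplers satisfies the hypotheses of Theorem~\ref{thm:main} at $t=T$. Let $\bar\theta^N$ be the final output of the PSMCO. There is a random variable $\tilde W$, with $\bE[\tilde W]<\infty$, such that for all $N\ge1$
\[
0\le f(\bar\theta^N)-\min_\Theta f\le\frac{\tilde W}{N^{\frac{1}{2(d+1)}}}
\qquad\text{and}\qquad
\bE[f(\bar\theta^N)]-\min_\Theta f\le\frac{\bE[\tilde W]}{N^{\frac{1}{2(d+1)}}}.
\]
\end{corollary}
\begin{proof} This is proved in Appendix~\ref{app:cor}. \end{proof}

\subsection{Discussion}

Three features make the proof short. First, the factor $Z_{1:t}^N$ cancels the denominators of the weights. The weighting step then produces no error, and since the estimate ignores scale, we never have to normalize again. No ratio of random variables is estimated.

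Second, the failure probability in Proposition~\ref{prop:chernoff} remains summable after multiplication by any power of $N$. One union bound therefore controls the KDE on a fine grid and puts a particle within the deterministic distance $h$ of $\theta_t^\star$. This replaces the conversion of moments into a.s.\ rates, the imported theorem on uniform convergence, and the choice of a random radius.

Third, the bandwidth satisfies $N^{-1/4}\le h$ and $h^{-d}N^{-1/2}\le h$. Both terms in Proposition~\ref{prop:chernoff} are thus $\mathcal{O}(h)$ for a test function of height $\mathcal{O}(h^{-d})$ and integral $\mathcal{O}(1)$. Every error in the argument has this same order, so there are no exponents to balance and no $\varepsilon$ appears.

\section{Examples}\label{sec:examples}

The two examples below are not needed for the proofs. They explain how the boundary of $\Theta$ enters the statement and the argument.

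\subsection{A maximizer at a cusp}\label{sec:cusp}

Let $\pi_0$ be uniform on $\Theta=\{(x,y):0\le x\le1,\ |y|\le x^{12}\}$, and take $T=1$, $f(x,y)=x$ and $\kappa(\cdot|\theta')=\delta_{\theta'}$. On $\Theta$, the pdf $\pi_1\propto e^{-x}$ is the restriction of a smooth function and is largest at the origin. Since $\pi_0(\{x\le r\})=r^{13}$ for $0\le r\le1$, with probability at least $1-N^{-1/12}$ every initial particle has $x>N^{-1/12}$. The estimate is one of these particles, so on that event its error is at least $\frac12\pi_1(0,0)N^{-1/12}$. For $\varepsilon<\frac12$, the error multiplied by $N^{(1-\varepsilon)/6}$ therefore tends to infinity in probability, whatever the kernel $\sfk$. Hence the condition in Remark~\ref{rem:interior} cannot simply be dropped.

\subsection{A density that jumps at the boundary}

Let $\pi_0$ be uniform on $[0,1]$, let $G_1\equiv1$ and let $\sfk$ be the standard Gaussian pdf. Then $R_1^N=1$ and $(\sfk_h^0,\pi_1)\to\frac12$. Proposition~\ref{prop:chernoff} and the Borel--Cantelli lemma give $\sfp_1^N(0)\to\frac12$ a.s., whereas $\pi_1(0)=1$. So the uniform convergence of $\sfp_t^N$ to $\pi_t$, on which the original proof relies, needs regularity across the boundary; \citet{CM14} impose their Lipschitz condition on all of $\bR^d$. Our proof allows such jumps, which always occur for a uniform prior and a bounded cost, because away from $\theta_t^\star$ it only needs an upper bound on the KDE.

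\section{Conclusions}\label{sec:conclusions}

We have derived the convergence rate of the PSMCO from one Chernoff bound for the unnormalized particle measure. The argument gives the rate $N^{-1/(2(d+1))}$, almost surely and in expectation, for Lipschitz targets and kernels. As in the original analysis, the number of mini-batches is fixed, and we have not tried to optimize the dependence of the constants on it.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:chernoff}}\label{app:prop}

Multiplying a potential by a positive constant changes neither the particles, nor $\pi_t$, nor $R_t^N$, and the claim is homogeneous in $\varphi$. We may therefore assume that $G_s\le1$ for all $s$ and that $\|\varphi\|_\infty=1$. Put $\lambda=N^{-1/4}$ and $\varphi_s=G_{s+1}\cdots G_t\,\varphi$, and define $X_0=(\varphi_0,\pi_0)$ and
\[
X_{2s}=\frac{Z_{1:s-1}^N}{N}\sum_{i=1}^N\varphi_{s-1}(\hat\theta_s^{(i)})\quad(1\le s\le t),\qquad
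X_{2s+1}=\frac{Z_{1:s}^N}{N}\sum_{i=1}^N\varphi_s(\theta_s^{(i)})\quad(0\le s\le t).
\]
This sequence leads from $X_0=Z_{1:t}(\varphi,\pi_t)$ to $X_{2t+1}=Z_{1:t}^N(\varphi,\pi_t^N)$. Its indices $j=1,\ldots,2t+1$ number the rounds of sampling: the initial draw, and then jittering and resampling in turn.

The factor $Z_{1:s}^N\le1$ is known after round $2s$. Hence, given the rounds before $j$, the variable $X_j$ is an average of $N$ independent variables with values in $[0,1]$. Let $m_j$ be its conditional mean. Clearly $m_1=X_0$. For a resampling round, the identities $Z_{1:s}^Nw_s^{(i)}=Z_{1:s-1}^NG_s(\hat\theta_s^{(i)})/N$ and $G_s\varphi_s=\varphi_{s-1}$ give $m_{2s+1}=X_{2s}$. For a jittering round, Assumption~\ref{as:kappa} gives $|m_{2s}-X_{2s-1}|\le c_\kappa/\sqrt N$. In every case,
\begin{equation}\label{eq:drift}
|m_j-X_{j-1}|\le c_\kappa\lambda^2.
\end{equation}

If a random variable $Y$ takes values in $[0,1]$, then $e^{\pm\lambda Y}\le1\pm\lambda Y+\lambda^2Y$, and so $\bE[e^{\pm\lambda Y}]\le e^{(\pm\lambda+\lambda^2)\bE[Y]}$. We apply this, conditionally, to the $N$ variables averaged in $X_j$ and obtain
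\[
\bE\Big[\exp\big\{N\lambda\big(\pm(X_j-m_j)-\lambda m_j\big)\big\}\Big]\le1.
\]
Since $N\lambda^3=N^{1/4}$, Markov's inequality and a union bound show that, with probability at least $1-(4t+2)e^{-N^{1/4}}$,
\begin{equation}\label{eq:noise}
|X_j-m_j|\le\lambda m_j+\lambda^2\qquad\text{for }j=1,\ldots,2t+1.
\end{equation}
On this event, \eqref{eq:noise}, the bound $\lambda m_j\le\lambda X_0+|m_j-X_0|$ and \eqref{eq:drift} yield
\[
|X_j-X_0|\le2|m_j-X_0|+\lambda X_0+\lambda^2\le2|X_{j-1}-X_0|+\lambda X_0+(2c_\kappa+1)\lambda^2.
\]
Therefore $|X_{2t+1}-X_0|\le2^{2t+1}\big(\lambda X_0+(2c_\kappa+1)\lambda^2\big)$. Dividing by $Z_{1:t}$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

We omit the subscript $t$ and write $C$ for deterministic constants that do not depend on $N$ or $\theta$. The definition of $h$ gives
\begin{equation}\label{eq:h}
N^{-1/4}\le h,\qquad N^{-1/2}\le h^{d+1},\qquad h\le2N^{-\frac{1}{2(d+1)}}.
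\end{equation}
The estimate $\theta^{\star,N}$ maximizes $q^N:=R^N\sfp^N$ over the particles. We compare $q^N$ with
\[
q(\theta):=(\sfk_h^\theta,\pi)=\int_{\bR^d}\sfk(u)\,\pi(\theta-hu)\,\md u .
\]

\subsubsection{The smoothing error}

As $\pi$ is continuous and positive at $\theta^\star$, the set $\Theta$ contains a ball of some radius $r>0$ around $\theta^\star$. Take a Lipschitz constant $L\ge\pi(\theta^\star)/r$ for $\pi$ on $\Theta$. Then, for $\theta\in\Theta$ and $y\in\bR^d$,
\[
\pi(\theta^\star)-L\|y-\theta^\star\|\le\pi(y)\le\pi(\theta)+L\|y-\theta\|.
\]
For $y\in\Theta$ this is the Lipschitz property. For $y\notin\Theta$ it holds because $\pi(y)=0$ and $\|y-\theta^\star\|\ge r$. Setting $y=\theta-hu$ and integrating against $\sfk(u)\,\md u$, we get
\begin{equation}\label{eq:bias}
\pi(\theta^\star)-L\|\theta-\theta^\star\|-Ch\le q(\theta)\le\pi(\theta)+Ch,\qquad\theta\in\Theta.
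\end{equation}

\subsubsection{The union bound}

Choose a set $S\subset\Theta$ of at most $CN^d$ points such that every point of $\Theta$ is within $1/N$ of $S$. Let $\psi$ be $h^{-d}$ times the indicator of the ball with center $\theta^\star$ and radius $h$. Each of the functions $\varphi\in\{\psi\}\cup\{\sfk_h^\theta:\theta\in S\}$ satisfies $(\varphi,\pi)\le C$ and $\|\varphi\|_\infty\le Ch^{-d}$. By Proposition~\ref{prop:chernoff} and \eqref{eq:h}, there is an event $A_N$, with $\bP(A_N^c)\le CN^de^{-N^{1/4}}$, on which
\begin{equation}\label{eq:good}
|R^N(\varphi,\pi^N)-(\varphi,\pi)|\le Ch\qquad\text{for all these }\varphi.
\end{equation}
This has two consequences on $A_N$.
\begin{enumerate}
\item[(a)] \emph{We have $|q^N-q|\le Ch$ on all of $\Theta$.} On $S$ this is \eqref{eq:good}. By Assumption~\ref{as:k} and \eqref{eq:R}, both $q^N$ and $q$ are Lipschitz with constant $Ch^{-d-1}\le C\sqrt N$. Over a distance $1/N$ they change by at most $C/\sqrt N\le Ch$.
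\item[(b)] \emph{If $N$ exceeds a deterministic $N_0$, some particle $\xi$ satisfies $\|\xi-\theta^\star\|\le h$.} Indeed, $(\psi,\pi)$ tends to $\pi(\theta^\star)$ times the volume of the unit ball. This limit is positive, so \eqref{eq:good} forces $(\psi,\pi^N)>0$ for large $N$.
\end{enumerate}

\subsubsection{The error bound}

Let $N>N_0$. On $A_N$, the inequalities \eqref{eq:bias}, together with (a) and (b), give
\[
\pi(\theta^\star)-Ch\le q^N(\xi)\le q^N(\theta^{\star,N})\le\pi(\theta^{\star,N})+Ch.
\]
Thus the error $e_N=\pi(\theta^\star)-\pi(\theta^{\star,N})$ is at most $CN^{-1/(2(d+1))}$ on $A_N$. In all other cases we use $0\le e_N\le\pi(\theta^\star)$. It follows that
\[
W:=\sup_{N\ge1}N^{\frac{1}{2(d+1)}}e_N\le C+\pi(\theta^\star)\sum_{N\ge1}N\,\mathbf{1}_{A_N^c},
\]
and hence $\bE[W]\le C+C\sum_{N\ge1}N^{d+1}e^{-N^{1/4}}<\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}\label{app:cor}

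Since $f$ is bounded, $b=\inf_\Theta\pi_T$ is positive. The inequality $\log x\le x-1$ gives, for $\theta\in\Theta$,
\[
f(\theta)-\min_\Theta f=\log\frac{\pi_T(\theta_T^\star)}{\pi_T(\theta)}\le\frac{\pi_T(\theta_T^\star)-\pi_T(\theta)}{b}.
\]
The output $\bar\theta^N$ is the estimate of one of the $M$ samplers. We can therefore take $\tilde W=b^{-1}\sum_{m=1}^MW_T^{(m)}$, where $W_T^{(m)}$ is the variable that Theorem~\ref{thm:main} provides for sampler $m$. \qed

\end{document}
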